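\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[LLE recovers isometric and conformal coordinates]{Locally Linear Embedding Recovers Isometric and Conformal Coordinates from Light-Tailed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the large-sample output of Locally Linear Embedding when the data follow a Gaussian or similarly light-tailed law on an embedded copy of $\R^d$ and points with few neighbors are discarded. On flat manifolds of any dimension, the output converges to the isometric coordinates, up to an affine map. On curved surfaces it converges to the conformal uniformization map, so the algorithm unfolds the surface injectively. This confirms, in dimension two and for such data, a conjecture of Saul and Roweis on the recovery of conformal maps. We show that the same statement is false in every dimension above two. We also find the order of each low eigenvalue of the cost matrix and show that the eigenvectors approach harmonic polynomials, degree by degree. The proof rests on the fact that the regularizer creates an effective boundary in the tail of the distribution.
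\end{abstract}
\maketitle

\section{Introduction}

We study the coordinates produced by \emph{Locally Linear Embedding} (LLE) from a large random sample. The algorithm, due to Roweis and Saul \cite{RS}, writes each data point as a weighted average of its neighbors and stores the weights in a matrix $W$. It then returns the bottom eigenvectors of the cost matrix $(I-W)^T(I-W)$. The basic question is whether these eigenvectors unfold the manifold on which the data lie. Since the weights are designed to ignore local rotations, translations and dilations, Saul and Roweis \cite{SR} conjectured that under suitable conditions LLE recovers conformal parametrizations.

Existing theory mostly concerns the action of $W$ on a fixed smooth function. Suppose $n$ points are sampled from a closed $d$-dimensional manifold $(M,g)$, neighborhoods have radius $\e$, and the regularizer is $n\e^{d+3}$. Wu and Wu \cite{WW18} proved that
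\begin{equation}\label{eq:L}
L=\frac{2(d+2)}{\e^2}(I-W)
\end{equation}
converges pointwise to $-\Delta_g$. On manifolds with boundary they found a mixed-type operator in a boundary layer \cite{WW23}. Lyons \cite{Ly} put that operator in divergence form on the interval and the disc, derived a quasi-Neumann condition and a weighted min-max principle for it, and conjectured that $I-W$ is governed by a weighted Dirichlet form. For a modified algorithm, Goldberg and Ritov \cite{GR} showed that conformal coordinates have small cost. None of these results identifies the limit of the output.

Pointwise convergence cannot identify it. The formal limit of the cost is the mean square of $\Delta_g u$ \cite{BN}, which vanishes on every harmonic function. On a flat sheet it does not distinguish the coordinates $z^1,z^2$ from $z^1z^2$ \cite{TJ}. The Hessian variant of LLE \cite{DG} avoids this degeneracy by changing the algorithm.

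We show that for light-tailed data the regularizer already removes the degeneracy. Let $P$ be the sampling density, let $\omega$ be the volume of the unit ball in $\R^d$, and set
\begin{equation}\label{eq:w}
\kappa=\frac{(d+2)\e}{\omega},\qquad q=\frac{\kappa}{P},\qquad w=\frac1{(1+q)^2}.
\end{equation}
When $P$ is allowed to be small, $L$ is described by
\begin{equation}\label{eq:cL}
\cL u=-\frac1w\dv_g(w\nabla_gu).
\end{equation}
The weight $w$ plays the part of the integrating factor in \cite{Ly}. It falls from one to zero across the level set $\{P=\kappa\}$, which therefore acts as a Neumann boundary. A harmonic function has a cost of order $\kappa$, determined by its normal derivative on this boundary. The boundary recedes to infinity as $\e\to0$, so the harmonic functions of slowest growth are the cheapest. These are the desired coordinates.

\subsection{Convergence of the embedding on flat manifolds and surfaces.}
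Let $\iota:\R^d\to\R^{d_1}$ be smooth, let $g$ be the induced metric on $M=\R^d$, and put $J=\sqrt{\det g}$ and $A=Jg^{-1}$. Thus $dv_g=J\,dz$ and $\Delta_g=J^{-1}\dv(A\nabla\,\cdot\,)$. The data are $x_i=\iota(z_i)$, where $z_1,\dots,z_n$ are independent with law $d\mu=P\,dv_g$, and $P=e^{-V}$ with $V$ smooth.

\begin{assumption}\label{ass}
There are constants $K\ge1$ and $\beta>0$ with the following properties.
\begin{enumerate}
\item Each partial derivative of $\iota$ and $V$ grows at most polynomially, and
\[|\iota(z)-\iota(z')|\ge K^{-1}(1+|z|+|z'|)^{-K}|z-z'|.\]
\item $K^{-1}I\le A\le KI$, and $J(z)\le KJ(z')$ whenever $\frac12\le\frac{1+|z|}{1+|z'|}\le2$.
\item For $|z|\ge K$,
\[z\cdot\nabla V\ge K^{-1}|z|^\beta,\qquad|\nabla V|\le K|z|^{\beta-1},\qquad\Delta_gV\le\tfrac12|\nabla_gV|^2.\]
\end{enumerate}
\end{assumption}

For example, let $z_i$ follow any finite mixture of nondegenerate Gaussians. Then the assumption holds with $\beta=2$ for every bi-Lipschitz $\iota$ whose derivatives are bounded. It also holds for a plane rolled isometrically along Fermat's spiral, and for the inverse stereographic projection onto the $2$-sphere.

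LLE is undefined at a point without neighbors, so some outliers must be removed. Fix exponents
\begin{equation}\label{eq:ab}
0<a<\frac1{d+4},\qquad 2a<b<1-(d+2)a,
\end{equation}
and put $\e=n^{-a}$. Let $S$ be the set of $i$ such that at least $n^b$ other data points lie within distance $\e$ of $x_i$. Only a vanishing fraction of the sample is lost, and the limits below do not depend on $a$ or $b$. Let $W$ be the LLE matrix of $\{x_i\}_{i\in S}$, with $\e$-ball neighborhoods and regularizer $c=n\e^{d+3}$. Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $(I-W)^T(I-W)$, with eigenvectors $Y_j$ orthonormal for
\[\|f\|_n^2=\frac1n\sum_{i\in S}f_i^2\]
and $Y_1$ constant. The output of LLE is $y_i=(Y_2(i),\dots,Y_{d+1}(i))\in\R^d$.

If $d=2$, let $F$ be a conformal diffeomorphism from $(M,g)$ onto the Euclidean plane. If $d\ne2$ and $g$ is flat, let $F$ be an isometry from $(M,g)$ onto Euclidean space. Such maps exist, as recalled in Section \ref{sec:harm}, and we normalize $F(0)=0$. Let $\bar F$ and $\Sigma$ be the mean and covariance of $F$ under $\mu$, and set
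\[R=(\log n)^{1/\beta},\qquad\rho=\max_{|z|=R}|F(z)|,\qquad J_R=\max_{|z|=R}J(z).\]
The radius $\rho$ lies between two positive powers of $\log n$. It is comparable to $R$ when $F$ is bi-Lipschitz. The first result identifies the output and is proved in Section \ref{sec:main}.

\begin{theorem}\label{thm:embed}
Let Assumption \ref{ass} hold, and suppose that $d=2$ or that $g$ is flat. There is a constant $C$ such that for all large $n$, with probability at least $1-n^{-2}$, some orthogonal matrix $O_n$ satisfies
\[\frac1n\sum_{i\in S}\left|y_i-O_n\Sigma^{-1/2}\big(F(z_i)-\bar F\big)\right|^2\le\frac C{\rho^2}.\]
\end{theorem}

If $\iota$ is isometric, or if $d=2$ and $\iota$ is conformal, we may take $F(z)=z$. LLE then recovers the latent variables, up to the whitening forced by its normalization. For Gaussian data the squared error is $O(1/\log n)$ whatever the covariance. By contrast, Laplacian eigenmaps fail on elongated domains \cite{GZKR}. For a general surface, the theorem says that the limiting map is a diffeomorphism onto the plane, with no smallness condition on the curvature.

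The second result describes the whole bottom of the spectrum and is also proved in Section \ref{sec:main}. Let $\cH_m$ be the space of functions $p\circ F$, where $p$ is a harmonic polynomial of degree at most $m$, and put $k_m=\dim\cH_m$.

\begin{theorem}\label{thm:spec}
Under the hypotheses of Theorem \ref{thm:embed}, fix $m\ge1$. There is a constant $C$ such that for all large $n$, with probability at least $1-n^{-2}$, every $j$ with $k_{m-1}<j\le k_m$ satisfies
\[C^{-1}\le\frac{\lambda_j}{\e^5J_R^{-1}R^{\beta-2}\rho^{d+2m-2}}\le C\qquad\text{and}\qquad\min_{h\in\cH_m}\|Y_j-h\|_n\le\frac C\rho.\]
\end{theorem}

For an isometrically embedded Gaussian, the eigenvalues of degree $m$ have order $\e^5(\log n)^{m-1+d/2}$. They all lie far below the scale $\e^4$ suggested by \eqref{eq:L}. The last result shows that conformal recovery is special to surfaces and is proved in Section \ref{sec:counter}.

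\begin{theorem}\label{thm:counter}
Let $d\ge3$ and let the $z_i$ be standard Gaussian. There are a conformal bi-Lipschitz embedding $\iota$ satisfying Assumption \ref{ass} and a constant $\delta>0$ such that for all large $n$, with probability at least $1-n^{-2}$,
\[\frac1n\sum_{i\in S}|y_i-\mathcal A(z_i)|^2\ge\delta\qquad\text{for every affine map }\mathcal A:\R^d\to\R^d.\]
\end{theorem}

These results use the tail of the distribution in an essential way. They do not cover a density bounded below on a compact manifold, which is the setting of \cite{Ly}, and they do not cover nearest-neighbor graphs. We do not claim that the logarithmic rate for the eigenvectors is optimal.

\subsection{Outline.}
In Section \ref{sec:matrix}, we show that $W$ is a Markov matrix which is nearly reversible and consistent with \eqref{eq:cL}. In Section \ref{sec:energy}, we prove a trace inequality on the effective boundary and deduce that vectors of low cost are nearly harmonic. These two sections use only Assumption \ref{ass}. In Section \ref{sec:flat}, we obtain matching lower and upper bounds on the cost and prove Theorems \ref{thm:embed} and \ref{thm:spec}. In Section \ref{sec:counter}, we prove Theorem \ref{thm:counter}.

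\section{Properties of the LLE Matrix for a Light-Tailed Sample}\label{sec:matrix}

In this section, we estimate the entries of $W$ uniformly into the tail. Throughout the paper $n$ is large. Constants are deterministic and may depend on $\iota,V,F,a,b,m$, but not on $n$, on indices, or on the function being estimated. We write $X\asymp X'$ if $C^{-1}X'\le X\le CX'$. The symbol $O_*(X)$ denotes a quantity bounded by $C(\log n)^CX$, and $o_*(X)$ denotes one bounded by $Cn^{-\theta}X$ for some $\theta>0$.

The symbols $\nabla$, $\dv$ and $B_t=\{|z|<t\}$ are Euclidean, while $\nabla_gu$ is viewed as a tangent vector in $\R^{d_1}$. Thus $|\nabla_gu|^2dv_g=A\nabla u\cdot\nabla u\,dz\asymp|\nabla u|^2dz$. We write $f_i=f(z_i)$ and $\sigma=\e^2/(d+2)$, so that $L=\frac2\sigma(I-W)$.

Define $\ell$ by $n\omega\e^de^{-\ell}=n^b$, and let $\Omega=\{V<\ell\}$. The conditions \eqref{eq:ab} give
\begin{equation}\label{eq:scales}
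n^{-b/2}=o_*(\e),\qquad e^{-\ell}=o_*(\e^2).
\end{equation}
Since $V\asymp|z|^\beta$ near infinity, we can fix $r\asymp R$ and a centered ball $Q$ of radius comparable to $R$ such that
\[q=o_*(1)\ \text{ on }B_{4r},\qquad\{V\le\ell+1\}\subset\tfrac12Q,\qquad\mu(\R^d\setminus\tfrac12Q)\le n^{-4}.\]
For the same reason, $P=o_*(1)$ outside any centered ball of radius comparable to $R$. On $4Q$, the functions $\iota,V,g^{-1}$ and each of their derivatives are $O_*(1)$. Moreover,
\begin{equation}\label{eq:radial}
\frac z{|z|}\cdot\nabla V\asymp|\nabla V|\asymp R^{\beta-1}\quad\text{and}\quad J\asymp J_R\qquad\text{on }4Q\setminus B_r.
\end{equation}
In particular $|\nabla_gV|\ge(\log n)^{-C}$ there. All $C^k$ norms are taken over $Q$ unless another set is indicated.

\subsection{Local statistics of the sample.}
For $z\in\frac12Q$, let $U(z,s)=\{z'\in Q:|\iota(z')-\iota(z)|<s\}$. The set $U(z,2\e)$ has diameter $O_*(\e)$, so $P$, $q$ and $w$ vary on it by factors $1+O_*(\e)$. We call $j\ne i$ a neighbor of $i$ if $|x_j-x_i|<\e$. We then split $x_j-x_i=\xi_j+\nu_j$ into its tangential and normal parts at $x_i$. Let $\av_i$ denote the average over all neighbors of $i$, including those outside $S$. Let $\mathbf H$ be the trace of the second fundamental form $\mathrm{II}$.

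\begin{lemma}\label{lem:conc}
With probability at least $1-n^{-2}$, all $z_i$ lie in $\frac12Q$ and the following estimates hold. For $z\in\frac12Q$ and $0<s\le\e$,
\begin{equation}\label{eq:count}
\#\{j:z_j\in U(z,s)\}=n\omega s^dP(z)+o_*(\e)\max\{n\e^dP(z),n^b\}.
\end{equation}
For each $i$ with $V_i\le\ell+1$, we have $\nu_j=O_*(\e^2)$ and
\begin{equation}\label{eq:mom}
\begin{aligned}
\av_i[\xi]&=-\sigma\nabla_gV(z_i)+o_*(\e^2),&\av_i[\xi\xi^T]&=\sigma I_d+O_*(\e^3),\\
\av_i[\nu]&=\tfrac\sigma2\mathbf H_i+O_*(\e^3),&\av_i[\xi\nu^T]&=O_*(\e^4).
\end{aligned}
\end{equation}
\end{lemma}

This is the only probabilistic statement in the paper. After its proof, we work on the event that it describes.

\begin{proof}
By Assumption \ref{ass}(1) and the inverse function theorem, $\iota(U(z,2\e))$ is a graph $\nu=\frac12\mathrm{II}(\xi,\xi)+O_*(|\xi|^3)$ over the tangent plane at $\iota(z)$. In the coordinate $\xi$, the set $U(z,s)$ lies between the balls of radii $s(1-O_*(\e^2))$ and $s$, and
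\[d\mu=P(z)\big(1-\nabla_gV(z)\cdot\xi+O_*(\e^2)\big)d\xi.\]
Odd polynomials integrate to zero over a ball. Hence \eqref{eq:count} and \eqref{eq:mom} hold with sums replaced by their expectations, taken conditionally on $z_i$ in the second case.

Put $N=\max\{n\e^dP(z),n^b\}$, and let $G$ be a bounded function supported in $U(z,2\e)$. By Bernstein's inequality, $\sum_jG(z_j)$ differs from its mean by at most $C\sqrt{N\log n}\,\sup|G|$, outside an event whose probability is any prescribed negative power of $n$. By \eqref{eq:scales}, this deviation is $o_*(\e)N\sup|G|$. A union bound over $i$ gives \eqref{eq:mom}. A union bound over a grid of mesh $\e^3$ in $(z,s)$ gives \eqref{eq:count} on the grid. Any other $U(z,s)$ lies between two grid sets whose radii differ from $s$ by $O_*(\e^3)$, which completes the proof.
\end{proof}

The next statement shows that $S$ is essentially the part of the sample in $\Omega$.

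\begin{lemma}\label{lem:S}
There is $0<\zeta=o_*(\e)$ with the following properties.
\begin{enumerate}
\item If $V_i\le\ell-\zeta$, then $i\in S$. If $i\in S$, then $V_i\le\ell+\zeta$.
\item If $V(z)\le\ell+\zeta$, then $\Omega\cap U(z,\e/8)$ has a subset of $g$-volume at least $C^{-1}\e^d$ containing at least $C^{-1}n\e^dP(z)$ points $z_j$ with $j\in S$. If also $V(z)\ge\ell-1$, then $V\le V(z)-\e(\log n)^{-C}$ on this subset.
\item For every measurable $G\ge0$,
\begin{equation}\label{eq:sumint}
\frac1n\sum_{i\in S}G(z_i)\le C\int_\Omega\Big(\sup_{U(z,\e)}G\Big)d\mu(z).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from \eqref{eq:count} with $s=\e$, whose main term is $n^be^{\ell-V(z)}$. For (2), use the subset $U(z',\e/32)$. Here $z'=z$ if $V(z)<\ell-1$. Otherwise $z'$ is obtained from $z$ by moving a $g$-distance $\e/16$ in the direction $-\nabla_gV$, and Taylor's theorem and \eqref{eq:radial} give the stated decrease of $V$. In both cases $V<\ell-\zeta$ on the subset, so \eqref{eq:count} and (1) apply. For (3), bound $G(z_i)$ by the $dv_g$-average of $\sup_{U(z,\e)}G$ over $z\in\Omega\cap U(z_i,\e/8)$. By \eqref{eq:count}, each $z\in\Omega$ lies in at most $Cn\e^dP(z)$ of these sets.
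\end{proof}

\subsection{Presentation of the weights.}
For $i,j\in S$, write $j\sim i$ if they are neighbors. The number $N_i$ of such $j$ is comparable to $n\e^dP_i$ by Lemma \ref{lem:S}. We call $i\in S$ \emph{interior} if all of its neighbors lie in $S$, and an \emph{edge} index otherwise. An edge index satisfies $V_i=\ell+O_*(\e)$.

Let $G_i$ be the matrix with columns $x_j-x_i$ for $j\sim i$. The nonzero part of the $i$th row of $W$ is $(G_i^TG_i+cI)^{-1}\mathbf 1$, rescaled to have sum one. As in \cite{WW18}, this can be written
\begin{equation}\label{eq:W}
W_{ij}=\frac{1-T_i\cdot(x_j-x_i)}{D_i},\qquad T_i=(G_iG_i^T+cI)^{-1}G_i\mathbf 1,
\end{equation}
where $D_i$ is the sum of the numerators. Define
\[\pi_i=\frac{D_i}{n^2\omega\e^d(P_i+\kappa)^2},\qquad p_{ij}=\pi_iW_{ij}.\]

\begin{prop}\label{prop:W}
The following hold for $i\in S$ and $j\sim i$.
\begin{enumerate}
\item $W_{ij}=(1+O_*(\e))/N_i$, and the error is $o_*(\e)$ at edge indices. Also $\pi_i\asymp w_i/(nP_i)$, and $\pi_i=(1+O_*(\e))w_i/(nP_i)$ at interior indices.
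\item $p_{ij}=(1+o_*(\e))p_{ji}$ and $p_{ij}\asymp n^{-2}\e^{-d}(P_i+\kappa)^{-2}$.
\item If $i$ is interior and $f\in C^3(Q)$, then
\[|(Lf)_i-\cL f(z_i)|\le\Big(o_*(1)\frac{q_i}{1+q_i}+O_*(\e)\Big)\|f\|_{C^3(U(z_i,2\e))}.\]
\end{enumerate}
\end{prop}

Part (1) says that the weights are positive, so there is no analogue of the hyperbolic region in \cite{WW23,Ly}. Part (2) is a detailed balance relation. Its error is $o(\e)$, which is the accuracy needed to treat $L$ as symmetric.

\begin{proof}
Let $i$ be interior. Then $c/(\sigma N_i)=q_i(1+o_*(\e))$. Also $q_i\ge\e/C$, because $P$ is bounded. By \eqref{eq:mom}, $|T_i|\le|G_i\mathbf 1|/c=O_*(\e^{-1})$. Divide the equation for $T_i$ by $\sigma N_i$ and split it into tangential and normal parts. The off-diagonal and normal blocks of $G_iG_i^T/(\sigma N_i)$ are $O_*(\e^2)$, so they contribute $O_*(\e)$. We obtain
\begin{equation}\label{eq:T}
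T_i^{\rm tan}=\frac{-\nabla_gV(z_i)+o_*(1)}{1+q_i},\qquad T_i^{\rm nor}=\frac{\mathbf H_i+O_*(\e)}{2q_i}.
\end{equation}
Since $-\nabla_gV/(1+q)=\nabla_g\log(P+\kappa)$, it follows that
\begin{equation}\label{eq:Ty}
T_i\cdot(x_j-x_i)=\nabla_g\log(P+\kappa)(z_i)\cdot\xi_j+e_{ij}+o_*(\e),\qquad e_{ij}=\frac{P_i}{2\kappa}\mathbf H_i\cdot(x_j-x_i)=O_*(\e).
\end{equation}
At an edge index, $|T_i|\le\e N_i/c\le Ce^{-\ell}\e^{-2}=o_*(1)$. Then every term in \eqref{eq:Ty} is $o_*(\e)$, so the formula holds for all $i\in S$. This proves (1).

We have $(P_j+\kappa)/(P_i+\kappa)=1+\nabla_g\log(P+\kappa)(z_i)\cdot\xi_j+O_*(\e^2)$. Thus \eqref{eq:Ty} gives
\[p_{ij}=\frac{1-e_{ij}+o_*(\e)}{n^2\omega\e^d(P_i+\kappa)(P_j+\kappa)}.\]
Expanding about $\bar z=(z_i+z_j)/2$ gives
\[P_i\mathbf H_i+P_j\mathbf H_j=2(P\mathbf H)(\bar z)+O_*(\e^2),\qquad x_j-x_i=d\iota(\bar z)(z_j-z_i)+O_*(\e^3).\]
The two leading terms are orthogonal. Hence $e_{ij}-e_{ji}=O_*(\e^3/\kappa)=O_*(\e^2)$, which proves (2).

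For (3), normalize the $C^3$ norm to be one. The Christoffel symbols in the coordinate $\xi$ vanish at the origin, so
\begin{equation}\label{eq:taylor}
f_j-f_i=\nabla_gf\cdot\xi_j+\tfrac12\nabla_g^2f(\xi_j,\xi_j)+O_*(\e^3).
\end{equation}
By \eqref{eq:W}, $\sum_jW_{ij}(x_j-x_i)=cT_i/D_i=\sigma q_i(1+O_*(\e))T_i$. By (1) and \eqref{eq:mom}, $\sum_jW_{ij}\xi_j\xi_j^T=\sigma I_d+O_*(\e^3)$. Now use \eqref{eq:T} and the expanded form of \eqref{eq:cL},
\begin{equation}\label{eq:cL2}
\cL f=-\Delta_gf+\frac{2q}{1+q}\nabla_gV\cdot\nabla_gf.\qedhere
\end{equation}
\end{proof}

The factor $q/(1+q)$ in the error lets us estimate costs at the scale $\e$ on which the output is decided.

\begin{cor}\label{cor:cost}
For $f\in C^3(Q)$, we have $\|Lf\|_n^2\le C\int_\Omega(\cL f)^2d\mu+o_*(\e)\|f\|_{C^3}^2$.
\end{cor}

\begin{proof}
Let $\|f\|_{C^3}=1$. For the interior indices, combine Proposition \ref{prop:W}(3) with \eqref{eq:sumint}. Here we use that $\cL f$ varies by $O_*(\e)$ on $U(z,\e)$, and that
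\begin{equation}\label{eq:Pq}
P\frac{q^2}{(1+q)^2}\le\kappa.
\end{equation}
By \eqref{eq:sumint} and \eqref{eq:radial}, the number of edge indices is $O_*(n\e e^{-\ell})=o_*(n\e^3)$. At each of them, $Lf=O_*(\e^{-1})$.
\end{proof}

\section{LLE near the Effective Boundary}\label{sec:energy}

In this section, we show that every vector of low cost is close to a harmonic function and has little mass in the tail. Let $\langle f,\phi\rangle_\pi=\sum_{i\in S}\pi_if_i\phi_i$, with norm $\|\cdot\|_\pi$, and set
\[\cE(f,\phi)=\frac1\sigma\sum_{i,j}p_{ij}(f_i-f_j)(\phi_i-\phi_j),\qquad\cE(f)=\cE(f,f).\]
By \eqref{eq:sumint}, $\sum_i\pi_i=O_*(1)$. Hence $\|\phi\|_\pi^2+\cE(\phi)=O_*(\|\phi\|_{C^1}^2)$ for $\phi\in C^1(Q)$. Proposition \ref{prop:W}(2) and the Cauchy--Schwarz inequality give, for all $f,\phi\in\R^S$,
\begin{equation}\label{eq:weak}
\langle Lf,\phi\rangle_\pi-\cE(f,\phi)=\frac1\sigma\sum_{i,j}(p_{ij}-p_{ji})\phi_i(f_i-f_j)=o_*(1)\,\|\phi\|_\pi\,\cE(f)^{1/2}.
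\end{equation}
This is our counterpart of the weighted weak form proposed in \cite{Ly}.

\subsection{Interpolation and a trace inequality.}
We pass from vectors to functions by local averaging, as is usual for graph Laplacians \cite{BIK}. Fix a smooth nonincreasing function $\eta$ that equals one on $[0,\frac18]$ and zero on $[\frac14,\infty)$. For $z\in\Omega$, set
\[\eta_j(z)=\eta\big(|\iota(z)-x_j|/\e\big),\qquad\tilde f(z)=\frac{\sum_{j\in S}\eta_j(z)f_j}{\sum_{j\in S}\eta_j(z)}.\]
We also introduce the weight
\[\tau=qw^2=\frac q{(1+q)^4}\le w,\]
which is concentrated near the effective boundary $\{q=1\}$.

\begin{lemma}\label{lem:interp}
Let $f\in\R^S$, let $\gamma\in\{w,\tau\}$, and let $1\le t\le r$. Then
\begin{align}
\int_\Omega w|\nabla\tilde f|^2dz&\le C\cE(f),\label{eq:I1}\\
\sum_{i\in S}\frac{\gamma_i}{nP_i}f_i^2&\le C\int_\Omega\gamma\tilde f^2dv_g+C\e^2\cE(f),\label{eq:I2}\\
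\frac1n\sum_{z_i\in B_t}f_i^2&\le C\int_{B_{2t}}\tilde f^2d\mu+C\e^2\cE(f).\label{eq:I3}
\end{align}
Moreover,
\begin{align}
\langle f,G\rangle_\pi&=\int\tilde fG\,dv_g+o_*(1)\|G\|_{C^1}\|f\|_\pi&&\text{for }G\in C_c^1(B_{2r}),\label{eq:Q1}\\
\frac1n\sum_{i\in S}G(z_i)&=\int_QG\,d\mu+o_*(1)\|G\|_{C^1}&&\text{for }G\in C^1(Q).\label{eq:Q2}
\end{align}
\end{lemma}

\begin{proof}
Let $S(z)=\{j\in S:z_j\in U(z,\e/4)\}$. Any two of its members are neighbors. By Lemmas \ref{lem:conc} and \ref{lem:S}, $|S(z)|\asymp\sum_{j\in S}\eta_j(z)\asymp n\e^dP(z)$ on $\Omega$. Put
\[\osc(z)=|S(z)|^{-2}\sum_{j,l\in S(z)}(f_j-f_l)^2.\]
A given pair $j,l$ contributes on a set of volume at most $C\e^d$. So Proposition \ref{prop:W}(2) gives $\int_\Omega w\osc\,dv_g\le C\e^2\cE(f)$. By Jensen's inequality,
\[|S(z)|^{-1}\sum_{j\in S(z)}\big(f_j-\tilde f(z)\big)^2\le C\osc(z).\]
Since $\nabla_g\tilde f=\sum_j(f_j-\tilde f)\nabla_g\eta_j/\sum_j\eta_j$, we get $|\nabla_g\tilde f|^2\le C\e^{-2}\osc$. This proves \eqref{eq:I1}.

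For $\gamma\in\{w,\tau,P\}$, Lemma \ref{lem:S}(2) gives
\[\frac{\gamma_i}{nP_i}\le C\int_{\Omega\cap U(z_i,\e/8)}\frac{\gamma(z)}{|S(z)|}dv_g(z).\]
Multiply by $f_i^2$, sum, and use $|S(z)|^{-1}\sum_{j\in S(z)}f_j^2\le C(\tilde f^2+\osc)$. This proves \eqref{eq:I2}. Summing only over $z_i\in B_t$ with $\gamma=P$ proves \eqref{eq:I3}, because $P\le Cw$ on $B_{2r}$.

Let $\bar\eta=\int_{\R^d}\eta(|\xi|)d\xi$. Integrating \eqref{eq:count} in $s$ shows that $\sum_j\eta_j=(1+o_*(1))n\e^d\bar\eta P$ on $B_{3r}$. For $z_j\in B_{3r}$ we also have $\int\eta_jdv_g=(1+o_*(1))\e^d\bar\eta$ and $\pi_j=(1+o_*(1))/(nP_j)$. Therefore
\[\int\tilde fG\,dv_g=\sum_{z_j\in B_{3r}}\pi_jf_j\big(G(z_j)+o_*(1)\|G\|_{C^1}\big),\]
which gives \eqref{eq:Q1}. For \eqref{eq:Q2}, take a cutoff $\chi\in C_c^\infty(B_{2r})$ equal to one on $B_r$, and apply \eqref{eq:Q1} to $f=1$ and $\chi GP$. The remaining part $(1-\chi)G$ is handled by \eqref{eq:sumint}, since $P=o_*(1)$ outside $B_{r/2}$.
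\end{proof}

The next statement is a Poincar\'e inequality together with a trace inequality on the effective boundary. The power of $R$ in the trace inequality must be exact, since successive degrees in Theorem \ref{thm:spec} are separated only by a power of $\log n$.

\begin{lemma}\label{lem:trace}
If $u\in C^1(\Omega)$ and $\int_{B_r}u\,dz=0$, then
\[R^{-2}\int_\Omega wu^2dz+\frac{R^{\beta-2}}{J_R}\int_\Omega\tau u^2dv_g\le C\int_\Omega w|\nabla u|^2dz.\]
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the integral on the right. Since $w\ge\frac14$ on $B_r$, the Poincar\'e and trace inequalities for a ball give $\int_{B_r}u^2+r\int_{\partial B_r}u^2\le CR^2\mathcal D$. As $\tau J=o_*(1)$ on $B_r$, this controls the contribution of $B_r$ to both terms.

By \eqref{eq:radial}, $\Omega$ meets each ray from the origin in an interval, and $w$ decreases along it beyond radius $r$. For a unit vector $\vartheta$ and $t\vartheta\in\Omega\setminus B_r$, it follows that
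\[(wu^2)(t\vartheta)\le2u(r\vartheta)^2+CR\int_r^t(w|\nabla u|^2)(s\vartheta)\,ds.\]
Hence $\int_{\mathbb S^{d-1}}\sup_t(wu^2)(t\vartheta)\,d\vartheta\le CR^{2-d}\mathcal D$. Integration in polar coordinates now bounds the first term. For the second, use $J\asymp J_R$ and the following estimate along each ray in $\Omega\setminus B_r$:
\[\int\frac\tau w\,dt=\int\frac{dq}{(1+q)^2\,\partial_tV}\le CR^{1-\beta}.\qedhere\]
\end{proof}

\subsection{Vectors of low cost.}
Define the rescaled cost
\[X(f)=\Theta^{-1}\|Lf\|_n^2,\qquad\Theta=\e J_R^{-1}R^{\beta-2}.\]
Both $\Theta/\e$ and $\e/\Theta$ are $O_*(1)$. We call $f\in\R^S$ \emph{centered} if $\int_{B_r}\tilde f\,dz=0$. Any vector can be centered by adding a constant, and this does not change $X(f)$.

\begin{prop}\label{prop:apriori}
Every centered $f\in\R^S$ satisfies
\[\cE(f)\le CX(f)\qquad\text{and}\qquad\|f\|_\pi^2+\frac1n\sum_{i\in S}\frac{f_i^2}{P_i+\kappa}=O_*(X(f)).\]
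\end{prop}

The second estimate prevents an eigenvector from concentrating on outliers. It does not follow from the Poincar\'e inequality, because $w$ is much smaller than $P$ in the far tail. We use a Lyapunov function, in the manner of \cite{BBCG}.

\begin{proof}
By Lemmas \ref{lem:interp} and \ref{lem:trace}, $\|f\|_\pi^2=O_*(\cE(f))$. Since $n\pi_i^2\le C\tau_i/(\kappa nP_i)$, the same lemmas give $n\sum_i\pi_i^2f_i^2\le C\Theta^{-1}\cE(f)$. So \eqref{eq:weak} yields
\[\cE(f)\le2\langle Lf,f\rangle_\pi\le C\|Lf\|_n\,\Theta^{-1/2}\cE(f)^{1/2}.\]
This proves the bounds on $\cE(f)$ and $\|f\|_\pi$.

Let $\psi=1+q$. We claim that for some $\delta=(\log n)^{-C}$,
\begin{equation}\label{eq:lyap}
(L\psi)_i\ge\delta\psi_i-O_*(1)\qquad\text{for all }i\in S.
\end{equation}

\textbf{Case 1.} Let $i$ be interior. Since $q=\kappa e^V$, formula \eqref{eq:cL2} gives
\[\cL\psi=q\big(|\nabla_gV|^2-\Delta_gV\big)-\frac{2q}{1+q}|\nabla_gV|^2.\]
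Proposition \ref{prop:W}(3) gives $(L\psi)_i=\cL\psi(z_i)+o_*(\psi_i)$. If $q_i\le1$, all terms are $O_*(1)$. If $q_i>1$, then $|z_i|>r$, and Assumption \ref{ass}(3) gives the claim.

\textbf{Case 2.} Let $i$ be an edge index. By Proposition \ref{prop:W}(1),
\[(L\psi)_i=\frac2{\sigma N_i}\sum_{j\sim i}(q_i-q_j)+o_*(q_i).\]
Suppose first that $V_i\le\ell-\zeta$. Each discarded neighbor then has $q_j>q_i$, so restoring the discarded neighbors decreases the sum. By \eqref{eq:mom} and \eqref{eq:taylor},
\[\av_i[q_i-q_j]=\tfrac\sigma2q_i\big(|\nabla_gV|^2-\Delta_gV+o_*(1)\big)\ge\sigma q_i(\log n)^{-C},\]
and the claim follows. Suppose instead that $V_i>\ell-\zeta$. By Lemma \ref{lem:S}, each term of the sum is at least $-3\zeta q_i$, while a fixed fraction of the terms exceed $\e(\log n)^{-C}q_i$. Since $\zeta=o_*(\e)$, the claim follows again.

Now put $Z=\sum_i\pi_i\psi_if_i^2$ and $\Gamma=\frac2\sigma\sum_{i,j}p_{ij}\psi_i(f_i-f_j)^2$. The identity $2f_i(f_i-f_j)=(f_i-f_j)^2+f_i^2-f_j^2$ gives
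\[2\langle Lf,\psi f\rangle_\pi=\Gamma+\langle L(f^2),\psi\rangle_\pi.\]
By the first equality in \eqref{eq:weak},
\[\langle L(f^2),\psi\rangle_\pi-\langle L\psi,f^2\rangle_\pi=\frac1\sigma\sum_{i,j}(p_{ij}-p_{ji})\big[\psi_i(f_i^2-f_j^2)-f_i^2(\psi_i-\psi_j)\big].\]
This is $o_*(\Gamma+Z)$, because $|f_i^2-f_j^2|\le2\e^{-1}(f_i-f_j)^2+\e f_i^2$ and $\psi_i-\psi_j=O_*(\e\psi_i)$. Together with \eqref{eq:lyap}, we obtain
\[\tfrac\delta2Z\le2\langle Lf,\psi f\rangle_\pi+O_*(\|f\|_\pi^2).\]
Finally, $\pi_i\psi_i\asymp1/(n(P_i+\kappa))\le1/(n\kappa)$, so $\langle Lf,\psi f\rangle_\pi\le C\e^{-1/2}\|Lf\|_nZ^{1/2}$. Thus $Z=O_*(X(f))$.
\end{proof}

Well inside the effective boundary, a vector of low cost is harmonic up to a negative power of $n$.

\begin{prop}\label{prop:harm}
Let $f\in\R^S$ be centered, and write $X=X(f)$. Then
\begin{equation}\label{eq:weakharm}
\langle f,\Delta_g\phi\rangle_\pi=o_*(X^{1/2})\|\phi\|_{C^3}\qquad\text{for }\phi\in C_c^\infty(B_{2r}).
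\end{equation}
Moreover, there is a function $u$ with $\Delta_gu=0$ on $B_r$ such that
\[\int_{B_r}|\nabla u|^2dz\le CX,\qquad\int_{B_r}(\tilde f-u)^2dz=o_*(X).\]
\end{prop}

\begin{proof}
On $B_{4r}$ we have $q=o_*(1)$. This has two consequences. First, $L\phi=-\Delta_g\phi+o_*(1)\|\phi\|_{C^3}$ on $S$. Second, $n\pi_i\le Cq_i/\kappa=o_*(\e^{-1})$ on the support of $\phi$, so $\langle Lf,\phi\rangle_\pi=o_*(X^{1/2})\|\phi\|_\pi$. By \eqref{eq:weak}, used twice, and Proposition \ref{prop:apriori},
\[\langle L\phi,f\rangle_\pi-\langle Lf,\phi\rangle_\pi=o_*(X^{1/2})\|\phi\|_{C^1}.\]
These three estimates prove \eqref{eq:weakharm}.

Choose $\chi\in C_c^\infty(B_{2r})$ equal to one on $B_r$, with uniformly bounded derivatives, and set $\Xi=\chi\dv(A\nabla\tilde f)$. By \eqref{eq:I1}, $\|\Xi\|_{H^{-1}(\R^d)}\le CX^{1/2}$. By \eqref{eq:weakharm}, \eqref{eq:Q1} and Sobolev embedding, $\|\Xi\|_{H^{-d-4}(\R^d)}=o_*(X^{1/2})$. Interpolation gives
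\[\|\Xi\|_{H^{-5/4}(\R^d)}=o_*(X^{1/2}).\]

Let $u$ be the harmonic function on $B_r$ that equals $\tilde f$ on $\partial B_r$. Its energy is at most $CX$ by the Dirichlet principle. Put $v=\tilde f-u$, and let $\phi\in H_0^1(B_r)$ solve $\dv(A\nabla\phi)=v$. The $H^2$ estimate for the Dirichlet problem \cite[Ch.~8]{GT} has a constant polynomial in $r$ and in the Lipschitz norm of $A$. Thus $\|\phi\|_{H^2(B_r)}=O_*(\|v\|_{L^2})$. Extension by zero is bounded on $H^{1/4}$, and it commutes with $\nabla$ on $H_0^1$. So the extension of $\phi$ has norm $O_*(\|v\|_{L^2})$ in $H^{5/4}(\R^d)$. Therefore
\[\|v\|_{L^2}^2=\int_{B_r}\phi\,\Xi\,dz=o_*(X^{1/2})\|v\|_{L^2}.\qedhere\]
\end{proof}

\section{LLE on Flat Manifolds and Surfaces}\label{sec:flat}

In this section, we assume that $d=2$ or that $g$ is flat. We first sort harmonic functions by their growth. We then prove matching lower and upper bounds on the cost of each degree.

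\subsection{Presentation of the harmonic functions.}\label{sec:harm}
If $d=2$, Assumption \ref{ass}(2) implies that the Beltrami coefficient of $g$ has supremum less than one. The measurable Riemann mapping theorem provides a quasiconformal homeomorphism $F$ of the plane that is conformal from $g$ to the Euclidean metric. It is a diffeomorphism because $g$ is smooth. Quasiconformal maps of the plane are quasisymmetric with a power modulus, so
\begin{equation}\label{eq:qs}
C^{-1}\Big(\frac{|z|}{|z'|}\Big)^{1/C}\le\frac{|F(z)|}{|F(z')|}\le C\Big(\frac{|z|}{|z'|}\Big)^C\qquad\text{for }|z|\ge|z'|>0.
\end{equation}
See \cite[Chs.~3 and 5]{AIM} for these facts. If $d\ne2$, then $\det A=J^{d-2}$ shows that $g\asymp I$. The manifold is then complete, simply connected and flat, so it admits an isometry $F$ onto $\R^d$. This map is bi-Lipschitz, and \eqref{eq:qs} holds again.

In both cases, $u\mapsto u\circ F^{-1}$ preserves the Dirichlet energy and takes $\Delta_g$-harmonic functions to Euclidean harmonic functions. By \eqref{eq:qs}, there are $\rho_0\asymp\rho$ and $r'\asymp R$ with
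\[F(B_{2r'})\subset B_{\rho_0/2},\qquad B_{\rho_0}\subset F(B_r),\qquad F(4Q)\subset B_{C\rho_0}.\]
For $u$ harmonic on $B_r$, set
\[E(u)=\int_{B_{\rho_0}}|\nabla(u\circ F^{-1})|^2\le C\int_{B_r}|\nabla u|^2dz.\]
Let $\Pi_mu\in\cH_m$ be the Taylor polynomial of degree $m$ of $u\circ F^{-1}$ at the origin, composed with $F$. Orthogonality of spherical harmonics and the interior derivative estimates for harmonic functions give
\begin{equation}\label{eq:T1}
E(\Pi_mu)\le E(u),\qquad|u-\Pi_mu|^2\le C\rho^{-d-2m}E(u)|F|^{2m+2}\quad\text{on }B_{2r'}.
\end{equation}
For $h\in\cH_m$, scaling and the equivalence of norms on polynomials of bounded degree give
\begin{equation}\label{eq:T2}
\int_{4Q}|\nabla h|^2dz\le CE(h),\qquad E(h)\le C\rho^{d+2m-2}\min_{t\in\R}\|h-t\|_{L^2(B_1)}^2.
\end{equation}
Each fixed $h\in\cH_m$ grows polynomially by \eqref{eq:qs}. By interior Schauder estimates, so do its derivatives.

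\subsection{A lower bound on the cost.}
The following inequality holds for every vector, with no regularity assumed.

\begin{prop}\label{prop:lower}
For $m\ge0$ and $f\in\R^S$,
\[\min_{h\in\cH_m}\|f-h\|_n^2\le C\rho^{-d-2m}X(f).\]
\end{prop}

\begin{proof}
We may assume that $f$ is centered. Write $X=X(f)$, take $u$ from Proposition \ref{prop:harm}, and let $h=\Pi_mu$. Since $F$ has finite moments of all orders under $\mu$, \eqref{eq:T1} gives
\[\int_{B_{2r'}}(\tilde f-h)^2d\mu\le C\rho^{-d-2m}X.\]
Together with Lemma \ref{lem:trace} and \eqref{eq:I1}, this shows that $\|h\|_{L^2(B_1)}^2=O_*(X)$. Hence $\|h\|_{C^1}^2=O_*(X)$. It follows that $\cE(f-h)=O_*(X)$, and that $\tilde h-h=O_*(\e X^{1/2})$. Applying \eqref{eq:I3} to $f-h$ gives
\[\frac1n\sum_{z_i\in B_{r'}}(f_i-h_i)^2\le C\rho^{-d-2m}X.\]
Outside $B_{r'}$ we have $P+\kappa=o_*(1)$. So the remaining indices contribute $o_*(X)$ to $\|f\|_n^2$ by Proposition \ref{prop:apriori}, and $o_*(X)$ to $\|h\|_n^2$ by \eqref{eq:sumint}. Since $\rho=O_*(1)$, these terms are absorbed.
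\end{proof}

\subsection{An upper bound on the cost.}
On a flat manifold, the elements of $\cH_m$ are natural trial functions. On a general surface, their gradients may be unusually large on the thin layer where $\tau$ is concentrated. We therefore correct them by solving a Robin-type problem on the effective boundary.

\begin{prop}\label{prop:upper}
For $m\ge1$, there is a subspace of $\R^S$ of dimension $k_m$ on which $X(f)\le C\rho^{d+2m-2}\|f\|_n^2$.
\end{prop}

\begin{proof}
Let $s>0$ be a small constant, to be chosen independently of $n$. Given $h\in\cH_m$ with $h(0)=0$, let $v\in H_0^1(2Q)$ solve
\begin{equation}\label{eq:robin}
-\dv\big(wA\nabla(h+v)\big)+s^{-1}R^{\beta-2}\tau v=0\quad\text{in }2Q.
\end{equation}
Put $f=h+v$, which depends linearly on $h$. We will show that if $E(h)=1$, then
\begin{equation}\label{eq:goal}
X(f)\le C\qquad\text{and}\qquad\min_{t\in\R}\|f-t\|_n^2\ge C^{-1}\rho^{2-d-2m}.
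\end{equation}
These vectors $f$ and the constants then span the required subspace.

After division by $w$, equation \eqref{eq:robin} reads
\begin{equation}\label{eq:robin2}
-\dv(A\nabla f)+\frac{2q}{1+q}A\nabla V\cdot\nabla f+\frac{s^{-1}R^{\beta-2}q}{(1+q)^2}(f-h)=0.
\end{equation}
The maximum principle gives $|f|\le\sup_{2Q}|h|=O_*(1)$. The coefficients and their derivatives are $O_*(1)$. So interior Schauder estimates on balls of radius $(\log n)^{-C}$ give $\|f\|_{C^3}=O_*(1)$.

\textbf{Step 1.} We show that the correction has small energy. In this step, constants are independent of $s$, and $n$ is large depending on $s$. Set
\[\mathcal D=\int_{2Q}wA\nabla v\cdot\nabla v\,dz,\qquad\mathcal N=s^{-1}R^{\beta-2}\int_{2Q}\tau v^2dz,\]
and consider the shells
\[\Lambda'=2Q\cap\{n^{-2s}\le q\le n^{2s}\},\qquad\Lambda=\Lambda'\cap\{q\le1\}.\]
For small $s$ they avoid $B_r$. By \eqref{eq:radial}, they meet each ray in an interval of length at most $CsR$.

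Meyers' theorem \cite{Me} gives an exponent $p>2$, depending only on $d$ and the ellipticity of $A$, with the following property. If $\dv(A\nabla h)=0$ on a ball, the $L^p$ average of $|\nabla h|$ on the concentric ball of half the radius is at most $C$ times its $L^2$ average on the whole ball. With \eqref{eq:T2} and H\"older's inequality, this gives
\[\int_{\Lambda'}|\nabla h|^2dz\le Cs^\alpha,\qquad\alpha=1-2/p.\]

Let $\chi$ equal one where $q\le n^{-2s}$, vanish where $q\ge n^{-s}$, and be affine in $\log q$ in between. Then $\nabla\chi$ is supported in $\Lambda$, and $|\nabla\chi|\le C/(sR)$. The function $(\chi-w)^2/w$ is bounded, and it is $O(n^{-4s})$ off $\Lambda'$. Test \eqref{eq:robin} with $v$, and use $\int A\nabla h\cdot\nabla(\chi v)\,dz=0$. This gives
\[\mathcal D+\mathcal N=\int(\chi-w)A\nabla h\cdot\nabla v\,dz+\int vA\nabla h\cdot\nabla\chi\,dz\le Cs^{\alpha/2}\Big(\mathcal D^{1/2}+\frac{\|v\|_{L^2(\Lambda)}}{sR}\Big).\]

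Let $I$ be the intersection of a ray with $\Lambda$, and let $I'\subset I$ be the part where $q\ge e^{-1}$. Then $w\asymp1$ on $I$ and $\tau\asymp1$ on $I'$, while $|I'|\asymp R^{1-\beta}$. We have
\[\int_Iv^2\le\frac{2|I|}{|I'|}\int_{I'}v^2+2|I|^2\int_I|\nabla v|^2.\]
Integrating over the rays gives $\|v\|_{L^2(\Lambda)}^2\le Cs^2R^2(\mathcal N+\mathcal D)$. Consequently
\[\mathcal D+\mathcal N\le Cs^\alpha.\]
Let $u$ be the harmonic function on $B_r$ that equals $v$ on $\partial B_r$. Then $E(u)\le C\mathcal D\le Cs^\alpha$. We now fix $s$ so small that $E(u)\le\frac14$.

\textbf{Step 2.} We bound the cost. By \eqref{eq:robin}, $\cL f=-s^{-1}R^{\beta-2}\tau v/(wJ)$. Since $P\tau/w^2=\kappa$,
\[\int_\Omega(\cL f)^2d\mu=s^{-2}\kappa R^{2\beta-4}\int_\Omega\frac{\tau v^2}J\,dz\le C\Theta\mathcal N+o_*(\e).\]
Here we used $J\asymp J_R$ outside $B_r$ and $\tau=o_*(1)$ inside it. Corollary \ref{cor:cost} now gives $X(f)\le C$.

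\textbf{Step 3.} We bound the norm from below. By \eqref{eq:robin2}, $\dv(A\nabla v)=o_*(1)$ on $B_r$, so $\|v-u\|_{L^2(B_r)}=o_*(1)$. Put $h'=h+\Pi_mu\in\cH_m$. By \eqref{eq:T1},
\[E(h')^{1/2}\ge1-\tfrac12,\qquad\|f-h'\|_{L^2(B_1)}\le C\rho^{-m-d/2}.\]
By \eqref{eq:T2}, $\|h'-t\|_{L^2(B_1)}\ge C^{-1}\rho^{1-m-d/2}$ for every $t\in\R$. Since $\rho\to\infty$, the same bound holds for $f-t$ with a larger $C$. The constant $t$ minimizing $\|f-t\|_n$ is $O_*(1)$. Applying \eqref{eq:Q2} to $(f-t)^2$ completes the proof of \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:embed} and \ref{thm:spec}.}\label{sec:main}
The eigenvalues of the quadratic form $X$ with respect to $\|\cdot\|_n$ are $X(Y_j)=4\sigma^{-2}\Theta^{-1}\lambda_j$. By Proposition \ref{prop:upper} and the min-max principle,
\[X(Y_j)\le C\rho^{d+2m-2}\qquad\text{for }j\le k_m.\]
Proposition \ref{prop:lower}, with $m-1$ in place of $m$, gives $X(f)\ge C^{-1}\rho^{d+2m-2}\|f\|_n^2$ on the orthogonal complement of $\cH_{m-1}$ in $\R^S$. This complement has codimension at most $k_{m-1}$. Hence
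\[X(Y_j)\ge C^{-1}\rho^{d+2m-2}\qquad\text{for }j>k_{m-1}.\]
These are the eigenvalue bounds. Applying Proposition \ref{prop:lower} to $Y_j$ with $j\le k_m$ gives $\min_{h\in\cH_m}\|Y_j-h\|_n^2\le C\rho^{-2}$. This proves Theorem \ref{thm:spec}.

Now take $m=1$, so that $k_1=d+1$, and let $\hat F=\Sigma^{-1/2}(F-\bar F)$. The constant $1$ and the components of $\hat F$ form an orthonormal basis of $\cH_1$ in $L^2(\mu)$. By \eqref{eq:Q2}, their Gram matrix for $\|\cdot\|_n$ is $I+o_*(1)$. Theorem \ref{thm:spec} provides a matrix $B$ and a vector $t$ such that
\[\frac1n\sum_{i\in S}|y_i-B\hat F(z_i)-t|^2\le C\rho^{-2}.\]
The vectors $Y_2,\dots,Y_{d+1}$ are orthonormal and orthogonal to the constants. Therefore $t=O(\rho^{-1})$ and $BB^T=I+O(\rho^{-1})$. Taking $O_n$ to be the orthogonal factor in the polar decomposition of $B$ proves Theorem \ref{thm:embed}.\qed

\section{Proof of Theorem \ref{thm:counter}}\label{sec:counter}

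In this section, we use the fact that harmonic functions are not conformally invariant when $d\ge3$. Let $\varphi>1$ be smooth, nonconstant and $\mathbb Z^d$-periodic. By Nash's theorem \cite{Na}, every closed smooth Riemannian manifold has a smooth isometric embedding in some Euclidean space. Applied to the torus, it gives a smooth periodic map $\Phi$ that induces the metric $(\varphi-1)I$. Set $\iota(z)=(z,\Phi(z))$. This map is bi-Lipschitz with bounded derivatives, so Assumption \ref{ass} holds. It is conformal, with $g=\varphi I$ and $A=\varphi^{(d-2)/2}I$.

Solving the Poisson equation on the torus gives harmonic functions $h^1,\dots,h^d$ such that each $h^l-z^l$ is periodic. By \eqref{eq:cL2}, \eqref{eq:Pq} and Corollary \ref{cor:cost}, $X(h^l)=O_*(1)$. By \eqref{eq:Q2}, the Gram matrix of $1,h^1,\dots,h^d$ has a positive definite limit. The min-max principle therefore gives $X(Y_j)=O_*(1)$ for $j\le d+1$.

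Let $Y_j-t_j$ be centered. Proposition \ref{prop:apriori} gives $\|Y_j-t_j\|_n=O_*(1)$, so $t_j=O_*(1)$. Fix $\phi\in C_c^\infty(\R^d)$. By \eqref{eq:Q1}, $\langle1,\Delta_g\phi\rangle_\pi=o_*(1)$. Hence \eqref{eq:weakharm} gives
\begin{equation}\label{eq:last}
\langle Y_j,\Delta_g\phi\rangle_\pi=o_*(1),\qquad2\le j\le d+1.
\end{equation}

Suppose the theorem fails for this $\iota$. Then there is a sequence of samples, with $n\to\infty$ and each in the event of Lemma \ref{lem:conc}, along which every $Y_j$ with $2\le j\le d+1$ is within $o(1)$ of an affine function in $\|\cdot\|_n$. By \eqref{eq:Q2}, these affine functions have bounded coefficients. Along a subsequence they converge to affine functions $u_j$, and $1,u_2,\dots,u_{d+1}$ are orthonormal in $L^2(\mu)$. These $d+1$ functions therefore span all affine functions.

Since $n\pi_i$ is bounded on the support of $\phi$, we may pass to the limit in \eqref{eq:last} using \eqref{eq:Q1}. We find that $\int u_j\Delta_g\phi\,dv_g=0$ for every $\phi$. Thus every affine function is harmonic. But $\dv(A\nabla z^l)=\partial_l\varphi^{(d-2)/2}$, so $\varphi$ is constant. This contradiction proves Theorem \ref{thm:counter}.\qed

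\begin{thebibliography}{99}

\bibitem{AIM} K. Astala, T. Iwaniec, and G. Martin. \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}. Princeton University Press, 2009.

\bibitem{BBCG} D. Bakry, F. Barthe, P. Cattiaux, and A. Guillin. A simple proof of the Poincar\'e inequality for a large class of probability measures. \emph{Electron. Commun. Probab.}, 13, 2008.

\bibitem{BN} M. Belkin and P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. \emph{Neural Comput.}, 15, 2003.

\bibitem{BIK} D. Burago, S. Ivanov, and Y. Kurylev. A graph discretization of the Laplace--Beltrami operator. \emph{J. Spectr. Theory}, 4, 2014.

\bibitem{DG} D. Donoho and C. Grimes. Hessian eigenmaps: locally linear embedding techniques for high-dimensional data. \emph{Proc. Natl. Acad. Sci. USA}, 100, 2003.

\bibitem{GT} D. Gilbarg and N. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

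\bibitem{GR} Y. Goldberg and Y. Ritov. Theoretical analysis of LLE based on its weighting step. \emph{J. Comput. Graph. Statist.}, 21, 2012.

\bibitem{GZKR} Y. Goldberg, A. Zakai, D. Kushnir, and Y. Ritov. Manifold learning: the price of normalization. \emph{J. Mach. Learn. Res.}, 9, 2008.

\bibitem{Ly} A. Lyons. Towards spectral convergence of locally linear embedding on manifolds with boundary. arXiv:2501.09572, 2025.

\bibitem{Me} N. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 17, 1963.

\bibitem{Na} J. Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.}, 63, 1956.

\bibitem{RS} S. Roweis and L. Saul. Nonlinear dimensionality reduction by locally linear embedding. \emph{Science}, 290, 2000.

\bibitem{SR} L. Saul and S. Roweis. Think globally, fit locally: unsupervised learning of low dimensional manifolds. \emph{J. Mach. Learn. Res.}, 4, 2003.

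\bibitem{TJ} D. Ting and M. Jordan. On nonlinear dimensionality reduction, linear smoothing and autoencoding. arXiv:1803.02432, 2018.

\bibitem{WW18} H.-T. Wu and N. Wu. Think globally, fit locally under the manifold setup: asymptotic analysis of locally linear embedding. \emph{Ann. Statist.}, 46, 2018.

\bibitem{WW23} H.-T. Wu and N. Wu. When locally linear embedding hits boundary. \emph{J. Mach. Learn. Res.}, 24(69), 2023.

\end{thebibliography}
\end{document}
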